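# The Price of Using Few Pool Sizes in Robust Single-Stage Prevalence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pooled prevalence survey must be designed before the prevalence is known. We determine how much protection against this uncertainty can be obtained from $k$ distinct pool sizes. We consider error-free, single-stage testing of disjoint pools, with a cost per test and per specimen, a prevalence in a given subinterval of $(0,1/2]$, and real-valued numbers of pools (the large-budget limit). The regret of a design is the worst-case ratio of its asymptotic variance to the best variance for a known prevalence. Let $L\ge1$ be the effective logarithmic width of the interval. The robust design of Nguyen, Bish and Bish has regret of order $e^L$. The best design with $k\le L$ sizes has regret of order $(k^2/L)e^{L/k}$, and the unrestricted optimum is $c_*L+O(1)$, where $c_*\approx0.394$. Our main result is that, when $k/L\to\infty$ and $k=o(L^{3/2})$, the best regret with $k$ sizes exceeds this optimum by a fraction asymptotic to
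$$\frac{12}{\pi^2}\left|\Gamma\!\left(2+\frac{2\pi ik}{L}\right)\zeta\!\left(2+\frac{2\pi ik}{L}\right)\right|.$$
The lower bound covers all choices of sizes and allocations. It is attained by a rounded geometric progression of sizes, corrected near its ends.

**Keywords:** pooled testing, prevalence estimation, minimax regret, maximin efficient design, dilution series.

## 1 Introduction

Surveillance of an emerging disease often begins when its prevalence is uncertain by orders of magnitude. Pooling makes such a survey affordable, but each pool size is informative only over a limited range. Pools that are too large are almost all positive, and pools that are too small are almost all negative. A laboratory that tests in a single stage can hedge by preparing pools of several sizes. Each additional size complicates the protocol, so it is useful to know what an additional size is worth.

Nguyen, Bish and Bish [12] optimize one pool size and the number of pools, under a budget that charges for both tests and specimens. They show that the design minimizing the worst-case asymptotic variance is the design for the largest admissible prevalence. They observe that it can be conservative, and suggest regret-based models as a direction for research. We keep their testing and cost model, take relative regret as the criterion, and ask how far their robust design can be improved by using more sizes.

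Designs with several sizes have a long history. Fisher [8] analyzed geometric dilution series, which have the same likelihood as pooled tests, and computed their average information. The periodic fluctuation around such an average can be found by Mellin transforms [9]. These calculations evaluate a given design, but do not exclude better ones. Huang, Huang and Shedden [10] derive locally optimal designs with assay and specimen costs. Logarithmic lower bounds are known for nonadaptive estimation of a number of defectives within a constant factor [3, 5].

The closest statistical work is that of Braess and Dette [2]. They prove that standardized maximin designs, which minimize relative regret, need arbitrarily many support points as the parameter range grows. Their argument compares orders of magnitude and does not resolve small losses. A parallel literature studies the number of atoms in optimal inputs for the amplitude-constrained Gaussian channel [6, 7, 14]. There, Barletta and Dytso [1] determine up to constant factors how many atoms give a polynomially small loss. In our problem, a constant factor in the number of sizes changes the loss by a power.

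We determine the loss itself up to a factor $1+o(1)$, for perfect tests and large budgets, when $k/L\to\infty$ and $k=o(L^{3/2})$ (Theorem 2). The main difficulty is to rule out irregularly spaced sizes with unequal allocations. We wrap a portion of the design onto a circle, a device also used in [14], and encode it by a finite Blaschke product. A smoothed Clark measure [4] of that product then supplies an unfavorable distribution of prevalences. This reduces the lower bound to a tangent-line inequality for the Riemann zeta function. We also need the unrestricted optimum to be nearly flat away from the ends of the range. For this we use a commutator argument with exponential weights, an idea that appears for the Gaussian channel in [7].

Section 2 gives the model. Section 3 develops its structural properties, and Section 4 states the regret bounds. Section 5 relates them to numerical settings, and Section 6 lists open questions. Notation, a supporting lemma, and all proofs are in the Appendix.

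## 2 Notation, Assumptions, and Models

### 2.1 Notation and Assumptions

Specimens are infected independently with probability $p\in[p_{LB},p_{UB}]$, where $0<p_{LB}<p_{UB}\le1/2$. A pool tests positive exactly when it contains an infected specimen. Pools are disjoint and are chosen before testing. A pool of integer size $m$ costs $c_f+c_vm$, where $c_f>c_v\ge0$. Put $\gamma=c_f/c_v\in(1,\infty]$.

A *design* is a finitely supported sequence $\mathbf n=(n_m)_{m\ge1}$ of nonnegative numbers with $\sum_m n_m(c_f+c_vm)=B$. It tests $n_m$ pools of size $m$. As in [12, Lemma 2], the $n_m$ may be real. This describes the limit $B\to\infty$ with the other parameters fixed.

Let $\lambda(p)=-\ln(1-p)$ and $f(x)=x^2/(e^x-1)$. The asymptotic variance of the maximum likelihood estimator is the reciprocal of the Fisher information:
$$\frac1{\sigma^2(\mathbf n;p)}=\sum_m n_m\frac{m^2(1-p)^{m-2}}{1-(1-p)^m}=\frac{\sum_m n_mf(m\lambda(p))}{(1-p)^2\lambda(p)^2}.\tag{1}$$
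The function $f$ increases to its maximum $f_*\approx0.648$ at $x_*\approx1.594$ and then decreases. Set $c_*=6f_*/\pi^2\approx0.394$.

Define
$$a=-\ln\lambda(p_{UB})>0,\qquad b'=-\ln\lambda(p_{LB}),\qquad b=\min\{b',\ln\gamma\},\qquad L=b-a.$$
We call $L$ the *effective logarithmic width*. Up to a bounded additive term, it equals $\ln\big(p_{UB}/\max\{p_{LB},c_v/c_f\}\big)$. We assume $L\ge1$ in all results.

The letters $c,C$ denote positive absolute constants whose values may change. We write $X\asymp Y$ for $cY\le X\le CY$.

### 2.2 Models for Pool Design Optimization

The *regret* of a design is
$$R(\mathbf n)=\max_{p\in[p_{LB},p_{UB}]}\frac{\sigma^2(\mathbf n;p)}{\min_{\mathbf n'}\sigma^2(\mathbf n';p)}.$$
Because (1) is linear in $\mathbf n$, the denominator is attained with one size. It is the value of the deterministic joint model *D-J* of [12] at the true prevalence.

Let $R_k$ be the infimum of $R(\mathbf n)$ over designs with at most $k$ sizes, and let $R_\infty$ be the infimum over all designs. Neither depends on $B$. The robust joint design *M-J* of [12, Theorem 2] uses the single size that is optimal at $p_{UB}$.

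## 3 Properties of the Regret Function

### 3.1 Designs with an Unrestricted Number of Pool Sizes

We use the coordinates $t=-\ln\lambda(p)\in[a,b']$ and $s=\ln m\in\mathcal S=\{\ln1,\ln2,\dots\}$. Put
$$K(u)=\frac{f(e^u)}{\zeta(2)},\qquad \kappa(s)=1+\frac{e^s}{\gamma},\qquad \psi(t)=\max_{s\in\mathcal S}\frac{f(e^{s-t})}{f_*\,\kappa(s)}.$$
The classical integral for $\Gamma\zeta$ gives
$$\hat K(z):=\int K(u)e^{zu}\,du=\frac{\Gamma(2+z)\zeta(2+z)}{\zeta(2)},\qquad \operatorname{Re}z>-1.\tag{2}$$
In particular, $\int K=1$. For measures $\mu$ and $\nu$, write
$$\Phi_\mu(t)=\int K(s-t)\,d\mu(s),\qquad \Psi_\nu(s)=\int K(s-t)\,d\nu(t).$$
The *depth* of $x\in\mathbb R$ is $d(x)=\max\{0,\min(x-a,b-x)\}$. We set $\eta(x)=e^{-d(x)}$.

**Definition 1.** A *cover* is a finitely supported positive measure $\mu$ on $\mathcal S$ with $\Phi_\mu\ge\psi$ on $[a,b']$. Its *cost* is $\int\kappa\,d\mu$. Let $V_k$ be the infimum of the cost over covers with at most $k$ atoms, and let $V$ be the infimum over all covers.

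**Lemma 1.**

1. $R_k=c_*V_k$ and $R_\infty=c_*V$.
2. On $[a,b']$, we have $1-C\eta\le\psi\le1$ and $\psi(t)\asymp\min\{1,e^{b-t}\}$.

The design problem is therefore to cover a nearly constant function by translates of $K$. The next lemma describes its dual.

**Lemma 2.** There are a cover $\mu^*$ of cost $V$, using only sizes $m\le\lceil2e^{b'}\rceil$, and a positive measure $\nu$ on $[a,b']$, such that $\int\psi\,d\nu=V$ and $\Psi_\nu\le\kappa$ on $\mathcal S$. Let $\nu_0$ be the restriction of $\nu$ to $[a,b]$, and put $F^*=\Phi_{\mu^*}-1$ and $G=\Psi_{\nu_0}-1$. Then:

1. $\mu^*$ and $\nu_0$ give mass at most $C$ to every unit interval.
2. $F^*\ge-C\eta$ on $\mathbb R$, and $|F^*|\le C\eta$ on the support of $\nu_0$.
3. $G\le C\eta$ on $\mathbb R$, and $|G|\le C\eta$ on the support of $\mu^*$.
4. $|V-L|\le C$.

For a bounded function $F$, let $\overline F(x)=\int e^{-|t-x|/4}|F(t)|\,dt$.

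**Proposition 1.** For every $x\in\mathbb R$, we have $\overline{F^*}(x)+\overline G(x)\le Ce^{-c\,d(x)}$.

Thus the effects of the endpoints, the specimen cost and the integrality of sizes decay exponentially with depth. This lets us compare a design with the optimum much more accurately than we can evaluate the optimum.

### 3.2 Designs with a Limited Number of Pool Sizes

For $\Omega>0$, define
$$\varepsilon(\Omega)=2|\hat K(i\Omega)|=\frac{12}{\pi^2}\,|\Gamma(2+i\Omega)\zeta(2+i\Omega)|.$$
Suppose $\mu$ has equal atoms at spacing $2\pi/\Omega$, with unit mass per unit length. By Poisson summation, $\Phi_\mu$ oscillates around $1$ with amplitude asymptotic to $\varepsilon(\Omega)$ as $\Omega\to\infty$. An irregular design can spread this oscillation over other frequencies, including those where $|\zeta|$ is smaller. The next inequality is what prevents a gain.

**Lemma 3.** For every real $\Omega$ there is $\tau=\tau(\Omega)\in[1,2.15]$ such that, for all real $y$,
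$$e^{-\pi y/2}\operatorname{Re}\frac{\zeta(2+i\Omega+iy)}{\zeta(2+i\Omega)}\ge1-\tau y.$$
The quotient has argument in $[-1,1]$.

**Proposition 2.** For each $\delta\in(0,1/3)$ there is $\Omega_0$ with the following property. Let $\Omega\ge\Omega_0$ and $1\le T\le\Omega^3$. Let $\mu$ be a positive measure on $\mathbb R$ consisting of at most $n$ atoms, and put $F^\circ(t)=\sum_{j\in\mathbb Z}\Phi_\mu(t+jT)-1$. Then
$$\int_0^T\Big[(F^\circ)^++\frac2\delta(F^\circ)^-\Big]dt\ \ge\ \varepsilon(\Omega)\Big[(1-2\delta)\big(T-\tau(\Omega)(2\pi n-\Omega T)\big)-\delta T\Big].$$

Here $(\cdot)^\pm$ denote positive and negative parts. The bound is linear in $n$ and $T$, so it can be summed over portions of a design with different densities of sizes.

**Remark 1.** Equally spaced nodes are optimal in several periodic quadrature problems, and the classical proofs count sign changes [15]. Our kernel lacks the total positivity that would make convolution with it diminish sign changes. Indeed, $1/\hat K$ has poles arising from the nontrivial zeros of $\zeta$, whereas Schoenberg's theorem [13] would require it to be entire.

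## 4 Pool Design Optimization

We first compare the robust design of [12] with the best designs at a coarse scale.

**Theorem 1.** Under the assumptions of Section 2.1:

1. The *M-J* design has regret $\asymp e^L$.
2. For integers $1\le k\le L$, we have $R_k\asymp(k^2/L)\,e^{L/k}$.
3. $R_\infty=c_*L+O(1)$.

Choosing a better single size gains a factor of order $L$. Using two sizes halves the exponent, and $\lfloor L\rfloor$ sizes come within a constant factor of the optimum. The leading term in part 3 reflects Fisher's averaging calculation [8].

Our main theorem determines how the remaining gap closes.

**Theorem 2.** Consider any sequence of instances satisfying the assumptions of Section 2.1, with integers $k$ such that $k/L\to\infty$ and $k/L^{3/2}\to0$. Then
$$\frac{R_k}{R_\infty}-1=(1+o(1))\,\frac{12}{\pi^2}\left|\Gamma\!\left(2+\frac{2\pi ik}{L}\right)\zeta\!\left(2+\frac{2\pi ik}{L}\right)\right|.$$
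This excess is attained asymptotically by a design whose sizes, apart from $O(k^2/L^2)$ of them, are $\lceil e^{j\ell}\rceil$ for consecutive integers $j$, where $\ell=(1+o(1))L/k$.

In this regime, neither irregular spacing nor unequal allocation improves even the leading constant of the excess. The theorem also applies when the excess is smaller than every power of $1/L$, far below the error term in Theorem 1.

**Corollary 1.** Under the assumptions of Section 2.1, let $\epsilon\to0$ with $\ln(1/\epsilon)=o(\sqrt L)$. The least $k$ with $R_k\le(1+\epsilon)R_\infty$ is
$$\frac{L}{\pi^2}\left(\ln\frac1\epsilon+\frac32\ln\ln\frac1\epsilon+O(1)\right).$$

## 5 Case Study: The Scale of the Bounds

The West Nile virus study in [12] has $c_f=72$, $c_v=4$ and $p\in[0.003,0.09]$, and its reported robust design uses pools of size 12. At $p=0.003$, equation (1) shows that this size has about $1.85$ times the variance of size 96 at the same budget. The regret is thus appreciable even there. However, that instance has $L\approx0.53$, which is outside our assumptions. Our results concern wide prevalence ranges and specimens that are cheap relative to tests.

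The expression in Theorem 2 is easy to bracket. The Euler product gives $2/5\le|\zeta(2+i\Omega)|/\zeta(2)\le1$, and $|\Gamma(2+i\Omega)|^2=\pi\Omega(1+\Omega^2)/\sinh(\pi\Omega)$. Table 1 lists the resulting bounds. They are values of the asymptotic formula, not guarantees for a finite instance.

**Table 1:** The leading term of the excess regret.

| Ratio $r$ of successive sizes | $\Omega=2\pi/\ln r$ | Bounds on $\varepsilon(\Omega)$ |
|---|---|---|
| 10 | 2.73 | $0.13$ to $0.34$ |
| 4 | 4.53 | $0.016$ to $0.041$ |
| 2 | 9.06 | $3.6\times10^{-5}$ to $9.1\times10^{-5}$ |

## 6 Conclusions and Future Research Directions

For error-free, single-stage testing of disjoint pools at large budgets, the relative regret of the robust design in [12] can be reduced from order $e^L$ to $c_*L+O(1)$, and no further. When $k/L\to\infty$ and $k=o(L^{3/2})$, we have found the asymptotically exact price of using only $k$ sizes, and a nearly geometric design that attains it.

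Several questions remain. We have not shown that geometric progressions are asymptotically optimal when $k/L$ stays fixed, and we have not evaluated the absolute constants. Imperfect tests change the kernel, so Lemma 3 would need an analogue for them. Our lower bounds do not cover overlapping pools, or sequential procedures such as [11], which can learn the scale of the prevalence before spending most of the budget.

# Appendix

## Appendix A: Summary of Notation

| Symbol | Meaning |
|---|---|
| $[a,b']$, $[a,b]$ | Range of $t$, and its part of effective width $L$ |
| $K$, $\kappa$, $\psi$ | Information kernel, pool cost, function to be covered |
| $d$, $\eta$ | Depth in $[a,b]$, and $e^{-d}$ |
| $I_D$ | The interval $[a+D,b-D]$ |
| $\tilde\mu$ | The measure $\mu$ minus Lebesgue measure |
| $g$ | Standard normal density |
| $\langle\omega\rangle$ | $1+\lvert\omega\rvert$ |
| $\Lambda(\omega)$ | $\langle\omega\rangle^{3/2}e^{-\pi\lvert\omega\rvert/2}$ |
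| $r_M(\omega)$ | $\max\{\langle\omega\rangle/M,\ M/\langle\omega\rangle\}$ |

## Appendix B: Supporting Results

We use the following elementary facts throughout.

- $xe^{-x}\le f(x)\le\min\{x,Ce^{-x/2}\}$, and $f(x)/x$ is decreasing.
- $K$ is analytic near the strip $|\operatorname{Im}z|\le1$, and $|K(z)|\le Ce^{-|\operatorname{Re}z|}$ there. This follows from $|e^x-1|\ge e^{\operatorname{Re}x}-1$. In particular, $|K'(u)|\le Ce^{-|u|}$ for real $u$.
- $\overline F(x')\le e^{|x-x'|/4}\,\overline F(x)$ and $\eta(x')\le e^{|x-x'|}\eta(x)$.
- $\Lambda(0)=1$, and $0.07\le-(\ln\Lambda)'\le\pi/2$ on $(0,\infty)$.

Stirling's formula and the Euler product, applied to (2), give
$$|\hat K(\beta+i\omega)|\asymp\langle\omega\rangle^\beta\Lambda(\omega)\qquad(|\beta|\le1/2).\tag{3}$$

**Lemma 4.** Let $\mu$ be a positive measure with $\sup_x\mu([x,x+1])<\infty$, and let $F=\Phi_\mu-1=\Phi_{\tilde\mu}$. Let $M\ge2$ and $h=\ln M$. Define
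$$S(x,\omega)=\int g(s-x)e^{i\omega s}\,d\tilde\mu(s),\qquad U(x,t)=\int K(s-t)g(s-x)\,d\tilde\mu(s).$$

1. $\mu([x,x+1])+|S(x,\omega)|\le C(1+\overline F(x))$.
2. $|S(x,\omega)|\le C\,\overline F(x-\ln\langle\omega\rangle)/\Lambda(\omega)$.
3. $|U(x+h,t)|\le Ce^{-|x-t|/2}\big(M\overline F(x)+e^{-M}\big)$.
4. For an interval $W$, put $\chi_W(s)=\int_Wg(s-x-h)\,dx$. Then
$$|\Phi_{\chi_W\tilde\mu}(t)-1_W(t)F(t)|\le C\int_{\{x:\,1_W(x)\ne1_W(t)\}}e^{-|x-t|/2}\big(M\overline F(x)+e^{-M}\big)\,dx.$$

Reflecting the real line gives the same statements for $\nu_0$ and $G=\Psi_{\tilde\nu_0}$, with the signs of the shifts $h$ and $\ln\langle\omega\rangle$ reversed.

## Appendix C: Proofs

**Proof of Lemma 1.**

*Part 1.* The maximum of $\sum_m n_mf(me^{-t})$ over designs is $Bf_*\psi(t)/c_f$. Hence $R(\mathbf n)\le R$ if and only if $\frac{Rc_f}{c_*B}\sum_m n_m\delta_{\ln m}$ is a cover. This measure has cost $R/c_*$, and every cover arises in this way.

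*Part 2.* Clearly $\psi\le1$. For $t\in[a,b]$, take $m=\lceil x_*e^t\rceil\le3e^t$. Then $f(me^{-t})\ge\max\{c,f_*-Ce^{-t}\}$ and $\kappa(\ln m)\le1+3e^{t-b}$. Since $a>0$, this gives $\psi(t)\ge\max\{c,1-C\eta(t)\}$.

If $b<t\le b'$, then $\gamma=e^b$. The bound $f(x)\le x$ gives $\psi(t)\le Ce^{b-t}$, and the choice $m=\lceil\gamma\rceil$ gives $\psi(t)\ge ce^{b-t}$. □

**Proof of Lemma 2.** A size larger than $\lceil2e^{b'}\rceil$ costs at least as much as that size and is less informative throughout $[a,b']$. We may therefore restrict to finitely many sizes. The minimax theorem, applied to the continuous payoff $K(s-t)/(\kappa(s)\psi(t))$, gives $\mu^*$ and $\nu$. The inequality $\Psi_\nu\le\kappa$ extends to the larger sizes by the same comparison. Equality holds throughout
$$V=\int\psi\,d\nu\le\int\Phi_{\mu^*}\,d\nu=\int\Psi_\nu\,d\mu^*\le V.$$
Thus $\Phi_{\mu^*}=\psi$ on the support of $\nu$, and $\Psi_\nu=\kappa$ on the support of $\mu^*$.

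*Part 1.* For $x\in[a,b]$, the point $s_x=\ln\lfloor e^x\rfloor$ satisfies $0\le x-s_x\le2e^{-x}$ and $\Psi_\nu(s_x)\le1+e^{x-b}\le2$. Hence $\nu([x,x+1])\le C$. Taking $x=b$ also gives $\int_{t>b}e^{b-t}d\nu\le C$. Consequently
$$\int_{t>b}\psi\,d\nu\le C,\qquad 0\le\Psi_\nu(s)-\Psi_{\nu_0}(s)\le Ce^{s-b}.\tag{4}$$
For any real $x$, the mass $w=\mu^*([x,x+1])$ satisfies
$$w\le\int_{[x,x+1]}\Psi_\nu\,d\mu^*\le\int\min\{\psi(t),Cwe^{-|t-x|}\}\,d\nu(t)\le C+C\ln(2+w).$$
So $w\le C$.

*Parts 2 and 3.* By part 1, $F^*$ and $G$ are bounded and Lipschitz, with absolute constants. This settles both claims outside $[a,b]$, where $\eta=1$. Inside $[a,b]$, part 2 follows from Lemma 1. Also $G(x)\le G(s_x)+Ce^{-x}\le C\eta(x)$. On the support of $\mu^*$, (4) gives $G(s)\ge-Ce^{s-b}$.

*Part 4.* We have $V\ge\mu^*(\mathbb R)=\int\Phi_{\mu^*}\ge\int_a^b\psi\ge L-C$. By (4), $V\le\nu_0(\mathbb R)+C=\int\Psi_{\nu_0}+C$. The last integrand is at most $1+C\eta$ on $[a,b]$ and decays exponentially outside it. Hence $V\le L+C$. □

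**Proof of Lemma 4.**

*Part 1.* We have $\mu([x,x+1])\le C\int_x^{x+1}\Phi_\mu\le C(1+\overline F(x))$. Summing against the Gaussian bounds $S$.

*Part 2.* By translation, take $x=0$. Define
$$H(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=\beta}\frac{e^{(z+i\omega)^2/2}}{\hat K(z)}e^{-zt}\,dz.$$
By (3) and Cauchy's theorem, this does not depend on $\beta\in[-1/2,1/2]$. Moreover, $|H(t)|\le Ce^{-\beta t}\langle\omega\rangle^{-\beta}/\Lambda(\omega)$. Taking $\beta=\pm1/4$ gives
$$|H(t)|\le Ce^{-|t+\ln\langle\omega\rangle|/4}/\Lambda(\omega).$$
Comparing Fourier transforms shows that $\int H(t)K(s-t)\,dt=g(s)e^{i\omega s}$. Thus $S(0,\omega)=\int HF$, and the bound follows.

*Part 3.* For $|\beta|\le1/2$, Fourier inversion and completion of the square give
$$K(s-t)=\frac1{2\pi}\int\hat K(\beta-i\omega)e^{(i\omega-\beta)(s-t)}d\omega,\qquad g(s-x)e^{-\beta s}=e^{\beta^2/2-\beta x}g(s-x+\beta).\tag{5}$$
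Choose $\beta=\pm1/2$ with the sign of $x-t$. Then (3) and (5) yield
$$|U(x+h,t)|\le Ce^{-|x-t|/2}\int r_M(\omega)^{1/2}\Lambda(\omega)\,|S(x+h-\beta,\omega)|\,d\omega.$$
By part 2, the range $|\omega|\le M$ contributes at most $C\overline F(x)\int_{-M}^Mr_M^{3/4}\le CM\overline F(x)$ to the integral. By part 1, the rest contributes at most $Ce^{-M}(1+M^{1/4}\overline F(x))$.

*Part 4.* We have $\Phi_{\chi_W\tilde\mu}(t)=\int_WU(x+h,t)\,dx$ and $F(t)=\int_{\mathbb R}U(x+h,t)\,dx$. Apply part 3. □

**Proof of Proposition 1.** Write $F=F^*$ and $E=\overline F+\overline G$. Define
$$J(x,y)=\iint g(s-x)g(t-y)K(s-t)\,d\tilde\mu^*(s)\,d\tilde\nu_0(t).$$
By Lemma 2, its marginals satisfy
$$\begin{aligned}\int J(x,y)\,dx&=\int g(t-y)F(t)\,d\tilde\nu_0(t)\le-(g*|F|)(y)+C\eta(y),\\ \int J(x,y)\,dy&=\int g(s-x)G(s)\,d\tilde\mu^*(s)\ge(g*|G|)(x)-C\eta(x).\end{aligned}\tag{6}$$

*Step 1: a bound on $J$.* Let $M\ge2$, $h=\ln M$, and $E_M(y)=\overline F(y)+\overline G(y+h)$. Then $M^{-1/4}E\le E_M\le M^{1/4}E$. Let $S$ and $S'$ be the transforms in Lemma 4 for $\mu^*$ and $\nu_0$. Both are bounded, by Lemma 2. From (3) and (5),
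$$|J(x,y)|\le Ce^{-\beta(x-y)}\int\langle\omega\rangle^\beta\Lambda(\omega)\,|S(x-\beta,\omega)|\,|S'(y+\beta,-\omega)|\,d\omega.$$
Put $x=y+h+v$, and take $\beta=\pm1/2$ with the sign of $v$. Then $e^{-\beta(x-y)}\langle\omega\rangle^\beta\le e^{-|v|/2}r_M^{1/2}$. By Lemma 4, the factor $|S'|$ is at most $Cr_M^{1/4}\min\{1,E_M(y)/\Lambda\}$, and $|S|$ is at most $e^{|v|/4}$ times this bound. Hence
$$|J(y+h+v,y)|\le Ce^{-|v|/4}Q_M(E_M(y)),\qquad Q_M(u):=\int r_M\min\{\Lambda,u^2/\Lambda\}\,d\omega.\tag{7}$$

The function $Q_M$ is nondecreasing, and is constant for $u\ge1$. For $0<u\le1$, let $\omega_u\ge0$ solve $\Lambda(\omega_u)=u$, so that $\omega_u\asymp\ln(1/u)$. Put $q=\big||\omega|-\omega_u\big|$. The integrand in (7) is at most $u\,r_M(\omega_u)(1+q)e^{-0.07q}$. Therefore $Q_M(u)\le Cu\,r_M(\omega_u)$. Together with monotonicity, this gives
$$\begin{aligned}Q_M(u)&\le CM\min\{1,u+e^{-4M}\}&&\text{for all }u\ge0,\\ Q_M(u)&\le C(u+e^{-4M})&&\text{for }u\le e^{-M/2}.\end{aligned}\tag{8}$$

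*Step 2: a weighted inequality.* Fix $z\in\mathbb R$ and $0<\delta\le1/8$. Put $w(y)=e^{-\delta|y-z|}$ and
$$X=\int w(y)\big(|F(y)|+|G(y+h)|\big)\,dy<\infty.$$
Then $E_M(z)\le X$ and $\int wE_M\le CX$. Since $g*w\ge cw$ and $\eta(y+h)\le M\eta(y)$, (6) gives
$$\iint\big(w(x-h)-w(y)\big)J(x,y)\,dx\,dy\ge cX-CM\int w\eta.$$
We have $|w(y+v)-w(y)|\le\delta|v|e^{|v|/8}w(y)$. Also $\int w\eta\le4\delta^{-1}e^{-\delta d(z)/2}$, because $\eta\le e^{-\delta d/2}$ and $d$ is 1-Lipschitz. With (7), we obtain
$$X\le C\delta\int w\,Q_M(E_M)+CM\delta^{-1}e^{-\delta d(z)/2}.\tag{9}$$

*Step 3: iteration.* First take $\delta=c/M$ with $c$ small. By the first line of (8), the first term in (9) is at most $X/2+CMe^{-4M}$. Hence, for every sufficiently large constant $M_0$, there is a constant $D_0$ such that $E\le e^{-M_0}$ wherever $d\ge D_0$.

Next suppose that $M\ge M_0$ and that $E\le e^{-M}$ wherever $d\ge D$. Take $\delta$ to be a small absolute constant, and let $d(z)\ge D+8M/\delta$. For $|y-z|\le8M/\delta$, we have $E_M(y)\le M^{1/4}e^{-M}\le e^{-M/2}$, so the second line of (8) applies. For other $y$, use $Q_M\le CM$. Then (9) gives $X\le X/2+CMe^{-4M}$. If $M_0$ is large enough, it follows that
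$$E(z)\le CM^{5/4}e^{-4M}\le e^{-2M}.$$
By induction, $E\le e^{-2^jM_0}$ wherever $d\ge D_0+8\cdot2^jM_0/\delta$. Since $E\le C$ everywhere, the proposition follows. □

**Proof of Lemma 3.** Write
$$Z(y)=X(y)+iY(y)=\log\zeta(2+i\Omega+iy)-\log\zeta(2+i\Omega).$$
The Dirichlet series of $\log\zeta$ has nonnegative coefficients. Therefore
$$|Z|\le2\ln\zeta(2)<1,\qquad |Z'|\le-\frac{\zeta'(2)}{\zeta(2)}=0.56996\ldots<0.57,\qquad |Z''|\le\Big(\frac{\zeta'}{\zeta}\Big)'(2)=0.884\ldots<1.$$
This proves the claim about the argument. The left side of the desired inequality is $H=e^{-\pi y/2+X}\cos Y>0$.

Every point $u+iv$ within distance $0.57$ of $\pi/2$ satisfies
$$1\le u\le2.15,\qquad v^2\le0.152u^2,\qquad u^2-1.08v^2\ge1.\tag{10}$$
The second bound holds because $0.57^2/(\pi^2/4-0.57^2)<0.152$. For the third, substitute $v^2\le0.57^2-(u-\pi/2)^2$; the resulting expression increases with $u$ on the disc. Define $\tau+iv_0=\pi/2-Z'(0)$, which lies in this disc.

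*Case 1: $y\ge0$.* We may assume $y<1/\tau\le1$. Then $|Y|\le0.57$, so $\ln\cos Y\ge-0.54Y^2$. Moreover,
$$Y^2-v_0^2y^2=(Y-Y'(0)y)(Y+Y'(0)y)\le0.57y^3.$$
Taylor's formula for $X$ and (10) now give
$$\ln H\ge-\tau y-\frac{1+1.08v_0^2}{2}y^2-0.31y^3\ge-\tau y-\frac{(\tau y)^2}2-\frac{(\tau y)^3}3\ge\ln(1-\tau y).$$

*Case 2: $y=-x<0$.* Put $u+iv=\pi/2+Z(y)/x$, which also satisfies (10), and put $w=ux$. Then $H=e^w\cos(vx)$, $w\ge x$, and $w\ge\tau x-x^2/2$.

If $w\ge2.5$, then $|vx|=|Y|<1$ gives $H\ge0.54e^w\ge1+2.15w\ge1+\tau x$.

If $w<2.5$, let $\mathcal E(w)=2(e^w-1-w)/w^2$. The quotient $(\mathcal E(w)-1)/(e^w-1)$ decreases for $w>0$, because the ratios $2/((j+1)(j+2))$ of the Taylor coefficients decrease. Its value at $2.5$ is $0.159\ldots>0.152$. So (10) gives $u^2\mathcal E(w)-v^2e^w\ge u^2-v^2\ge1$. Hence
$$H\ge e^w\Big(1-\frac{v^2x^2}2\Big)=1+w+\frac{x^2}2\big(u^2\mathcal E(w)-v^2e^w\big)\ge1+\tau x.\qquad\square$$

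**Proof of Proposition 2.** Write $\varepsilon=\varepsilon(\Omega)\asymp\Lambda(\Omega)$ and $\Delta=1-\tau(2\pi n/T-\Omega)$. Let $\operatorname{av}$ denote the average over a period. All $o(\cdot)$ terms refer to $\Omega\to\infty$ and are uniform in $T$, $n$ and $\mu$.

Since $\Delta\le1+2.15\Omega$, the claim is immediate unless
$$\Delta>0\quad\text{and}\quad\operatorname{av}|F^\circ|\le\Omega^2\varepsilon.$$
We assume both. In particular, $\bar\mu:=\mu(\mathbb R)/T=1+o(1)$.

*Step 1: the Blaschke product.* Let $\xi_j=2\pi j/T$, and define
$$p_j=\frac1{\mu(\mathbb R)}\int e^{-i\xi_js}d\mu(s),\qquad P(z)=\sum_{j\ge1}p_jz^j,\qquad \Theta=\frac{P}{1+P}=\sum_{j\ge1}\theta_jz^j.$$
The function $1+2P$ is a convex combination of at most $n$ functions $(1+uz)/(1-uz)$ with $|u|=1$. It is rational of degree at most $n$, has positive real part in the unit disc, and is purely imaginary on the circle away from its poles. Its Cayley transform $\Theta$ is therefore a Blaschke product of degree at most $n$. Parseval's identity and the argument principle give
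$$\sum_j|\theta_j|^2=1,\qquad \sum_j\xi_j|\theta_j|^2=\frac{2\pi}{T}\deg\Theta\le\frac{2\pi n}T.\tag{11}$$

*Step 2: $\Theta$ is close to $P$.* For $j\ge1$, the $j$th Fourier coefficient of $F^\circ$ is $\bar\mu\,p_j\hat K(i\xi_j)$. Hence
$$|p_j|\le\min\{1,\ C\Omega^2\varepsilon/\Lambda(\xi_j)\}.\tag{12}$$
Use the submultiplicative norm $\|\sum a_jz^j\|=\sum|a_j|e^{-\xi_j}$. There are at most $\Omega^4$ indices with $\xi_j\le\Omega$. By (12), each contributes at most $C\Omega^{7/2}e^{-\Omega}$ to $\|P\|$. The remaining indices contribute at most $CTe^{-\Omega}$. Since $2>\pi/2$,
$$\|P\|^2\le\Omega^Ce^{-2\Omega}=o(\varepsilon),\qquad \|\Theta-P\|\le2\|P\|^2=o(\varepsilon).\tag{13}$$

*Step 3: an unfavorable density.* Choose $|\alpha|=1$ so that $\bar\alpha\,\hat K(i\Omega)\Omega^{-i\Omega}=-\varepsilon/2$. Set $\rho=1-\delta$ and
$$Q=\frac{\alpha\rho\Theta}{1-\alpha\rho\Theta}=\sum_{j\ge1}q_jz^j,\qquad v(t)=1+2\operatorname{Re}Q\big(e^{2\pi i(t+\ln\Omega)/T}\big).$$
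The values of $v$ are values of the Poisson kernel of radius $\rho$, so $0\le v\le2/\delta$. Also $\operatorname{av}v=1$, and therefore $|q_j|\le1$. By (13), $\|Q-\alpha\rho\Theta\|=o(\varepsilon)$. Parseval's identity gives
$$\operatorname{av}\big(F^\circ(1-v)\big)=-2\bar\mu\operatorname{Re}\sum_{j\ge1}\hat K(i\xi_j)\Omega^{-i\xi_j}p_j\bar q_j.$$
Now $|\hat K(i\xi_j)|\le Ce^{-\xi_j}$, and
$$\big|p_j\bar q_j-\bar\alpha\rho|\theta_j|^2\big|\le|p_j-\theta_j|+|q_j-\alpha\rho\theta_j|.$$
Put $y_j=\xi_j-\Omega$ and $\Xi(y)=\Omega^{-iy}\hat K(i\Omega+iy)/\hat K(i\Omega)$. We conclude that
$$\operatorname{av}\big(F^\circ(1-v)\big)=\bar\mu\rho\,\varepsilon\sum_{j\ge1}|\theta_j|^2\operatorname{Re}\Xi(y_j)+o(\varepsilon).\tag{14}$$

*Step 4: the tangent line.* For large $\xi$, Stirling's formula gives $\frac{d}{d\xi}\log\Gamma(2+i\xi)=i\ln\xi-\pi/2+O(1/\xi)$. Thus, for $|y|\le\Omega^{1/4}$,
$$\Xi(y)=\big(1+O(\Omega^{-1/2})\big)\,e^{-\pi y/2}\,\frac{\zeta(2+i\Omega+iy)}{\zeta(2+i\Omega)}.$$
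The two assertions of Lemma 3 then give
$$\operatorname{Re}\Xi(y)\ge(1-C\Omega^{-1/2})(1-\tau y).\tag{15}$$
For $y>\Omega^{1/4}$, (15) also holds, because $|\Xi(y)|\le1$ and the right side is below $-1$.

For $y_j<-\Omega^{1/4}$, (12) and (13) give $|\Xi(y_j)\theta_j|\le C\Omega^2$, while (3) gives $|\Xi(y_j)|\ge c\exp(0.07\,\Omega^{1/4})$. The sum of $(|\Xi(y_j)|+|1-\tau y_j|)|\theta_j|^2$ over these at most $\Omega^4$ indices is therefore $o(1)$. Summing (15) and using (11), we obtain
$$\sum_j|\theta_j|^2\operatorname{Re}\Xi(y_j)\ge(1-o(1))\Delta-o(1).$$
For large $\Omega$, (14) is thus at least $\varepsilon[(1-2\delta)\Delta-\delta]$. Since $F^\circ(1-v)\le(F^\circ)^++(2/\delta)(F^\circ)^-$, the result follows. □

**Proof of Theorem 1.**

*Part 1.* Let $s$ be the logarithm of the *M-J* size. It attains the maximum defining $\psi(a)\ge c$, so $|s-a|\le C$ and $\kappa(s)\asymp1$. For $t\ge a$, it follows that $K(s-t)\asymp e^{a-t}$. By Lemma 1, the regret is $c_*\kappa(s)\max_t\psi(t)/K(s-t)\asymp e^L$.

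*Part 2.* Put $\ell=L/k\ge1$. For the upper bound, take $m_i=\lceil\ell e^{a+i\ell}\rceil$ for $0\le i<k$. These sizes are at most $2e^b$, so $\kappa(\ln m_i)\le3$. For $t\in[a+i\ell,a+(i+1)\ell]$, we have $m_ie^{-t}\in[\ell e^{-\ell},\ell+1]$, and so $f(m_ie^{-t})\ge\ell e^{-\ell-1}$. For $t>b$, we have $f(m_{k-1}e^{-t})\ge c\ell e^{-\ell}e^{b-t}$. Giving each $\ln m_i$ mass $Ce^\ell/\ell$ therefore produces a cover of cost at most $Cke^\ell/\ell$.

For the lower bound, take a constant $c_0>0$ with $\psi\ge c_0$ on $[a,b]$. Define the concave function
$$\varphi(w)=\int\min\{1,wK(u)/c_0\}\,du.$$
Consider a cover with masses $w_1,\dots,w_k\ge0$, and let $\bar w$ be their mean. Then $L\le\sum_i\varphi(w_i)\le k\varphi(\bar w)$.

We always have $\varphi(w)\le Cw$. For $w\ge e$, splitting the integral at $e^u=1/w$ and $e^u=2\ln w$ gives $\varphi(w)\le\ln w+\ln\ln w+C$. If $\bar w<e$, then $\ell\le C$ and $\bar w\ge c$. Otherwise, $e^\ell\le C\bar w\ln\bar w$. In both cases $\bar w\ge ce^\ell/\ell$, and the cost is at least $k\bar w$.

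*Part 3.* This follows from Lemmas 1 and 2. □

**Proof of Theorem 2.** Put $\Omega=2\pi k/L$ and $\varepsilon=\varepsilon(\Omega)$. The hypotheses say that $\Omega\to\infty$ and $\Omega^2=o(L)$. By Lemmas 1 and 2, it suffices to prove that
$$V_k-V=(1+o(1))\,\varepsilon L.$$

We use Lemma 4 with $M=4\Omega$ and $h=\ln M$. Any fixed power of $\Omega$ times $e^{-M}$ is $o(\varepsilon)$. Let $D=A\Omega$, where $A\ge32$ is an absolute constant. By Proposition 1, we can choose $A$ so that, for large $\Omega$,
$$\overline{F^*}+\overline G\le e^{-M}\quad\text{on }I_D.\tag{16}$$

**a. Lower bound.** Let $\mu$ be a cover with at most $k$ atoms and cost $V+X$. We show that $X\ge(1-o(1))\varepsilon L$, so we may assume $X\le\varepsilon L$. Then $\mu(\mathbb R)\le CL$. Put $F=\Phi_\mu-1$, and note that $F\ge-C\eta$.

*Step 1: the extra cost bounds the oscillation.* Let $\chi(t)=\int_{I_D}g(t-y+h)\,dy$. Since $\psi\le1$ and $0\le\chi\le1$, Lemma 2 gives
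$$\int\chi F\,d\nu_0\le\int(\Phi_\mu-\psi)\,d\nu=\int\Psi_\nu\,d\mu-V\le X.$$
By (16) and the reflected form of Lemma 4(3),
$$|\Psi_{\chi\tilde\nu_0}(s)|\le CMe^{-M}\int_{I_D}e^{-|y-s|/2}\,dy.$$
Therefore
$$\Big|\int\chi F\,d\tilde\nu_0\Big|=\Big|\int\Psi_{\chi\tilde\nu_0}\,d\tilde\mu\Big|\le CMe^{-M}(\mu(\mathbb R)+L)=o(\varepsilon L).$$
Subtracting gives $\int\chi F\,dt\le X+o(\varepsilon L)$. We also have $|F|\le F+C\eta$, $\int\chi\eta\le CMe^{-D}$, and $\chi\ge1-o(1)$ on $I_{2D}$. Hence
$$\int_{I_{2D}}|F|\le X+o(\varepsilon L),\qquad \int_{I_{2D}}F^-=o(\varepsilon L),\qquad \int_{I_{3D}}\overline F\le C\varepsilon L.\tag{17}$$
In the last bound, the points outside $I_{2D}$ contribute at most $Ce^{-D/4}(\mu(\mathbb R)+1)$.

*Step 2: cutting the range into windows.* Let $D'=\min\{\sqrt L,\Omega^2\}$. Then $\Omega=o(D')$ and $\Omega D'=o(L)$. Choose disjoint intervals $Y_0,\dots,Y_N$ in $I_{3D}$, from left to right, as follows. The first and last have length $D'$ and abut the ends of $I_{3D}$. The others have length $\Omega^2$. All gaps have length between $\Omega^2$ and $3\Omega^2$.

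Pick $x_i$ uniformly in $Y_i$. By (17), the expectation of $\sum_i\overline F(x_i)$ is at most $C\varepsilon L/D'$. The expected number of atoms within $\Omega^{3/4}$ of one of $x_1,\dots,x_{N-1}$ is at most $2k\Omega^{-5/4}=o(L)$. By Markov's inequality, we can fix the $x_i$ so that each quantity is at most three times its bound.

For $0\le i<N$, let $W_i=[x_i,x_{i+1}]$, and let $T_i\in[\Omega^2,5\Omega^2]$ be its length. Let $n_i$ count the atoms of $\mu$ within $\Omega^{3/4}$ of $W_i$. Then $\sum_in_i\le k+o(L)$ and $\sum_iT_i=L-O(D')$. It follows that
$$\sum_iT_i=L-o(L),\qquad \sum_i(2\pi n_i-\Omega T_i)\le o(L),\qquad M\sum_i\overline F(x_i)=o(\varepsilon L).\tag{18}$$

*Step 3: wrapping each window.* Let $\mu_i$ be the measure $\chi_{W_i}\mu$ restricted to those $n_i$ atoms. By Lemma 4(1) and the Gaussian decay of $\chi_{W_i}$, the discarded mass is at most $e^{-M}(1+\overline F(x_i)+\overline F(x_{i+1}))$ for large $\Omega$.

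Form $F_i^\circ$ from $\mu_i$ as in Proposition 2, with period $T_i$. The translates of $\chi_{W_i}$ by multiples of $T_i$ sum to $1$. So $F_i^\circ$ is the periodization of $\Phi_{\chi_{W_i}\tilde\mu}$, up to an error whose $L^1$ norm over a period is the discarded mass. Integrating Lemma 4(4) over $t$ now gives
$$\int_{W_i}|F_i^\circ-F|\le C\big(M\overline F(x_i)+M\overline F(x_{i+1})+e^{-M}\big).$$
By (18), these errors sum to $o(\varepsilon L)$.

Fix $\delta\in(0,1/3)$ and apply Proposition 2 to each $\mu_i$, always with the same $\Omega$. Summing, and using (17) and (18), we get
$$X+o(\varepsilon L)\ge\varepsilon\big[(1-2\delta)(L-o(L))-\delta L\big].$$
Since $\delta$ is arbitrary, $X\ge(1-o(1))\varepsilon L$.

**b. Upper bound.** We modify $\mu^*$. Call a change *negligible* if it raises the cost by at most $o(\varepsilon L)$ and lowers $\Phi$ by at most $o(\varepsilon)\psi$, uniformly on $[a,b']$.

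Let $\Omega'=\Omega-C_1\Omega^2/L=\Omega-o(1)$, where the constant $C_1$ is fixed at the end. Put $\ell=2\pi/\Omega'$ and $\mu_\ell=\ell\sum_{j\in\mathbb Z}\delta_{j\ell}$. The function $\ln|\hat K(i\omega)|$ is Lipschitz, so $\varepsilon(\Omega')\sim\varepsilon$. Poisson summation and (3) give
$$|\Phi_{\mu_\ell}(t)-1|\le\sum_{j\ne0}|\hat K(ij\Omega')|=(1+o(1))\varepsilon.\tag{19}$$

*Step 1: a geometric middle.* With $\chi=\chi_{I_D}$, replace $\mu^*$ by
$$(1-\chi)\mu^*+\chi\mu_\ell=\mu^*-\chi\tilde\mu^*+\chi\tilde\mu_\ell.$$
By (16) and Lemma 4(3), $\Phi_{\chi\tilde\mu^*}$ has supremum norm $o(\varepsilon)$ and $L^1$ norm $o(\varepsilon L)$. In particular, $\int\chi\,d\tilde\mu^*=o(\varepsilon L)$. Poisson summation gives $\int\chi\,d\tilde\mu_\ell=O(Le^{-\Omega'^2/2})$. Finally,
$$\int e^{s-b}\chi(s)\,d(\mu^*+\mu_\ell)(s)\le CMe^{-D}.\tag{20}$$
Since $0\le\kappa-1\le e^{s-b}$, the cost changes by $o(\varepsilon L)$.

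For $t>b$, (20) and $K(u)\le e^u$ show that $\Phi$ falls by at most $o(\varepsilon)\psi(t)$. For $t\in[a,b]$, apply Lemma 4(4) to $\mu_\ell$, using (19). At distance at least $D/4$ from the endpoints of $I_D$, the loss is at most $(1+o(1))\varepsilon$ inside $I_D$, where $\psi=1-o(1)$, and is $o(\varepsilon)$ outside $I_D$. Nearer to those endpoints, it is at most $C\Omega\varepsilon$.

To repair this last loss, add an atom of mass $C\Omega\varepsilon$ at each integer within $D/4+1$ of either endpoint. This costs $O(\Omega^2\varepsilon)=o(\varepsilon L)$. The resulting measure has cost at most $V+o(\varepsilon L)$ and satisfies
$$\Phi\ge\big(1-(1+o(1))\varepsilon\big)\psi\quad\text{on }[a,b'].\tag{21}$$

*Step 2: truncation and rounding.* Delete the part of $\chi\mu_\ell$ outside $I_{D/2}$ and the part of $(1-\chi)\mu^*$ inside $I_{2D}$. By Gaussian decay, the integral of $1+e^{s-b}$ over the deleted measure is $O(e^{-D})$. Since $K(u)\le\min\{1,e^u\}$, this change is negligible.

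Move each remaining atom of $\chi\mu_\ell$, and each repair atom, from $s$ to $\ln\lceil e^s\rceil$. These atoms lie in $I_{D/2}$, have bounded mass per unit interval, and move by at most $e^{-D/2}$. The bound on $K'$ shows that this is negligible too. All atoms now lie in $\mathcal S$.

*Step 3: compressing the ends.* It remains to simplify the part of $(1-\chi)\mu^*$ outside $I_{2D}$. Deleting its part below $a-D$ lowers $\Phi(t)$ by at most $Ce^{a-D-t}$, which is negligible.

Let $s_0=\ln\lceil e^{b+D}\rceil$. If $b=b'$, Lemma 2 shows that there is no mass above $s_0$. Otherwise $\gamma=e^b$. In that case, replace the mass above $s_0$ by one atom at $s_0$ with the same integral of $e^s$. This does not lower $\Phi$, because $f(x)/x$ decreases. It multiplies the cost by at most $1+e^{-D}$. Keep this atom separate.

The rest lies in $O(D)$ disjoint unit intervals, each carrying mass at most $C$. Let $q=\lceil4D\rceil$. On each interval, Carathéodory's theorem gives a positive measure on at most $q+2$ of the existing atoms with the same cost and the same moments of orders $0,\dots,q$.

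Expand $K(\cdot-t)$ about the midpoint $x$ of such an interval. By analyticity on the disc of radius $1$, the replacement changes $\Phi(t)$ by at most $C2^{-q}e^{-|x-t|}$. The total change is at most $C2^{-q}e^D\min\{1,e^{b-t}\}$, which is negligible.

*Step 4: conclusion.* The final measure has at most $L\Omega'/(2\pi)+1$ atoms from the geometric progression, and $O(\Omega^2)$ others. The implied constant does not depend on $C_1$. For $C_1$ large, the total is therefore at most $k$. The measure still satisfies (21) and has cost at most $V+o(\varepsilon L)$. Multiplying it by $1+(1+o(1))\varepsilon$ gives a cover of the stated form, with cost at most $V+(1+o(1))\varepsilon L$. □

**Proof of Corollary 1.** Fix $u\in\mathbb R$, and let $k$ be the integer nearest to $\pi^{-2}L\big(\ln\frac1\epsilon+\frac32\ln\ln\frac1\epsilon+u\big)$. Theorem 2 applies. By (3), eventually
$$c\,e^{-u}\epsilon\le R_k/R_\infty-1\le C\,e^{-u}\epsilon.$$
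Take $u$ to be a large positive constant and then a large negative constant. Since $R_k$ is nonincreasing in $k$, the result follows. □
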